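# Sharp Approximation Factors for Zero-error Function Computation on the Diamond Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length codes that compute a function of three independent, uniform $q$-ary messages with zero error over the diamond network. Tripathy and Ramamoorthy gave an outer bound to the rate region for an arbitrary demand function. We determine how far it can be improved. Consider the rates on the two edges entering the terminal, with the other edges unconstrained. As $q\to\infty$, the largest factor between their bound and the rate region is $\log q/(\log\log q+O(1))$. Up to the $O(1)$ term, no bound that constrains only the two rates and their sum does better, even for Boolean functions. For the sum rate alone, the largest factor is $(\frac12+o(1))\log q/\log\log q$.

We also derive a stronger outer bound. For almost all functions with an output alphabet of size $q$, it determines the region of all four rates to within one bit, whereas earlier sum-rate bounds fall short by nearly $\log q$ bits. Finally, we characterize the functions for which the original bound is the whole rate region, and those for which forwarding has the optimal sum rate.

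## I. Introduction

In a function computation problem, the sources of a network observe messages and a terminal must recover a function of them. The goal is to find the rates on the edges that make this possible. For tree networks with zero error, the answer follows from counting the inputs that must be distinguished across each edge [2], [3]. A source with two paths to the terminal is harder to handle, because its message can be combined with different messages along each path.

The diamond network of Figure 1 is the basic example. Tripathy and Ramamoorthy [1] gave a procedure that turns the table of any demand function into an outer bound for this network. They showed that the bound is tight for the sum over $GF(2)$, but left its accuracy for other functions undetermined. In this paper we find its accuracy in the worst case and for a typical function.

### A. Related work

Cut-set bounds for fixed-length codes were developed in [2], [4], [5]. Variable-length codes for the arithmetic sum on the diamond were introduced in [6], and [1] treats general functions by lower bounding a conditional entropy. The strongest general variable-length bound that we know of is due to Guang, Yang and Zhang [7]. They bound the total rate across a cut by a clique entropy, and then improve the result by changing the joint distribution of the messages. For fixed-length codes in which one encoder sees everything that the other sees, a single-letter rate region was recently found in [8]. On the diamond, each relay has a private message, so that result does not apply.

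For two separately encoded sources and vanishing error, Han and Kobayashi [9] characterized the functions whose rate region equals that of the identity function. Theorem 5 below answers a question of the same kind for the diamond.

Our proofs borrow several ideas. Listing the function values against the possible inputs of the other encoder, and analyzing codes through rectangles, are standard in communication complexity [10], [11]. Letting the decoder recover the randomness used by an encoder is the principle of bits-back coding [12]. Our use of it was suggested by Häggkvist's decompositions of complete bipartite graphs into copies of a given graph [13].

### B. Main contributions

Throughout, the messages are independent and uniform on an alphabet of size $q$, and $n=\log q$.

- We give a code for every demand function that is within a factor $n/(\log n-O(1))$ of the bound of [1] on the two edges entering the terminal. The other two edges are unconstrained here. A Boolean function shows that every bound on these two rates and their sum, including those of [1] and [7], loses a factor $n/(\log n+O(1))$. For the sum-rate bound of [1], the worst factor is $(\frac12+o(1))n/\log n$ (Theorem 1).
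- We add an explicit nonnegative term to the sum-rate bound of [1] (Theorem 2). As $q\to\infty$, almost all functions with an output alphabet of size $q$ need a sum rate of at least $3n-1$, and $3n$ suffices. The bounds of [1], [5], [7] give at most $2n+o(1)$ (Theorem 3).
- The bound of [1] equals the region of all four rates exactly when changing the shared message can be undone by permuting either private message (Theorem 4).
- Forwarding the relevant part of the shared message has the optimal sum rate exactly when the function value determines that part (Theorem 5). A single coincidence in the function table therefore allows a strictly better code.

Section II defines the problem. Section III finds the worst-case factors, and Section IV gives the stronger outer bound. Section V contains the two characterizations, and Section VI concludes. Some proofs and calculations are in the appendices.

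## II. Problem formulation

```
           s3
     R31  /  \  R32
         v    v
        s1    s2
      R1  \  /  R2
           vv
           t
```
*Fig. 1. The diamond network. Node $s_j$ observes $X_j$, and $s_1,s_2$ also act as relays.*

The messages $X_1,X_2,X_3$ are independent and uniform on $\mathcal A=\{0,\dots,q-1\}$, and are i.i.d. over time. The terminal wants $F=f(X_1,X_2,X_3)$, where $f:\mathcal A^3\to\mathcal B$ is not constant. Logarithms are to the base 2. We write $h$ for the binary entropy function, and often use $h(p)\le p\log(e/p)$.

### A. Variable-length network codes

**Definition 1.** A code of block length $k$ assigns binary strings $Z_{31},Z_{32},Z_1,Z_2$ to the four edges. The strings $Z_{31},Z_{32}$ are functions of $X_3^k$, and $Z_u=\phi_u(X_u^k,Z_{3u})$ for $u=1,2$. A decoder satisfies $\psi(Z_1,Z_2)=F^k$ for every realization of the messages.

**Definition 2.** A tuple $(R_{31},R_{32},R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $k$, some code has expected length at most $k(R+\epsilon)$ on each edge, where $R$ is the rate of that edge. The set of achievable tuples is $\mathcal R$. Its projection on $(R_1,R_2)$ is $\mathcal R_{12}$, and $R^*$ is the minimum of $R_1+R_2$ over $\mathcal R$.

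Our rates are in bits. Dividing them by $n$ gives the units of [1]. The region $\mathcal R$ is convex by time sharing. A string of expected length $O(k)$ has entropy at most its expected length plus $O(\log k)$ [1, Lemma 1]. It therefore suffices to prove converses for entropies.

### B. Known bounds

The *slice* of $w\in\mathcal A$ is the matrix $f(\cdot,\cdot,w)$. Define the random slice, row and column

$$S=f(\cdot,\cdot,X_3),\qquad C_1=f(X_1,\cdot,X_3),\qquad C_2=f(\cdot,X_2,X_3).$$

These represent the equivalence classes used in [1], and together they determine $F$. Let

$$\gamma_u=H(C_u|X_3)=H(C_u|S),$$
$$L=H(F)+H(C_1,C_2|F,X_3)=\gamma_1+\gamma_2+I(X_3;F).$$

In this notation, the outer bound of [1] is the set $\mathcal O$ of nonnegative tuples with

$$R_{31}+R_{32}\ge H(S),\qquad R_1\ge\gamma_1,\qquad R_2\ge\gamma_2,\qquad R_1+R_2\ge L.\tag{1}$$

Its projection on $(R_1,R_2)$ is $\mathcal O_{12}$. We will also use the cut-set inequalities

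$$R_1+R_{32}\ge H(C_1),\qquad R_2+R_{31}\ge H(C_2).\tag{2}$$

The first holds because evaluating $\psi(Z_1,\phi_2(\boldsymbol x_2,Z_{32}))$ for every $\boldsymbol x_2$ recovers $C_1^k$. The second is symmetric.

In the *forwarding code*, both relays receive $S$ and one of them passes it on. Each relay then describes $C_u$ given $S$. Thus $(\gamma_1+H(S),\gamma_2)\in\mathcal R_{12}$, and

$$L\le R^*\le U:=\gamma_1+\gamma_2+H(S),\qquad U-L=H(S|F).\tag{3}$$

**Illustration 1.** The running example of [1] has $q=3$ and slices

$$\begin{pmatrix}0&2&1\\1&0&2\\2&1&0\end{pmatrix},\qquad\begin{pmatrix}0&0&0\\0&0&0\\1&0&0\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\1&1&1\\1&1&1\end{pmatrix}.$$

Here $L\approx1.7725\,n$ and $U\approx2.4392\,n$. We will see that $R^*$ equals neither.

## III. The worst-case gap of the outer bound

Call a set $\mathcal P\supseteq\mathcal R_{12}$ a *cut-type bound* if it is defined by three inequalities $R_1\ge a_1$, $R_2\ge a_2$ and $R_1+R_2\ge a_{12}$. The set $\mathcal O_{12}$ is one example. The cut bounds of [7] on these two edges give another. We write $\kappa\mathcal P$ for the set $\mathcal P$ scaled by $\kappa$.

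**Theorem 1.** There is an absolute constant $c_0$ such that the following hold for all sufficiently large $q$.

(a) For every demand function, with any output alphabet,

$$\frac{n}{\log n-7}\,\mathcal O_{12}\subseteq\mathcal R_{12},\qquad R^*\le\Big(\frac12+o(1)\Big)\frac{n}{\log n}\,L.$$

The $o(1)$ term depends only on $q$.

(b) There is a Boolean demand function such that, for every cut-type bound $\mathcal P$, the inclusion $\kappa\mathcal P\subseteq\mathcal R_{12}$ implies $\kappa\ge n/(\log n+c_0)$.

(c) There is a Boolean demand function with $R^*\ge nL/(2\log n+c_0)$.

### A. An inner bound for every demand function

In this subsection both relays receive $S$. A basic difficulty is that $\gamma_u$ is an entropy conditioned on $S$, which the terminal does not know. The next lemma lets the terminal read selected entries of a conditionally compressed sequence. Its proof is in Appendix A.

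**Lemma 1.** Let $G$ be a function of $S$, let $E\in\{0,1\}$ be a function of $(X_1,S)$, and let $V$ be a function of $(X_2,S)$. Suppose that the terminal knows $E$ at every time, and knows $G$ at the times when $E=1$. Then additional rates $H(E|G)$ from $s_1$ and $H(V|G)$ from $s_2$ let it recover $V$ at the times when $E=1$. The same holds with the relays exchanged.

Write $P(c|s)=\Pr\{C_2=c\mid S=s\}$, and fix an integer $m\ge2$. A column $c$ of a slice $s$ is *heavy* if $P(c|s)\ge1/m$, and *light* otherwise. Let $p_m$ be the probability that $C_2$ is light.

**Lemma 2.** The region $\mathcal R_{12}$ contains the pair

$$\Big(6mH(F)+\gamma_1,\quad p_m(n+\log e)+\gamma_2\big(2+\log(em^2)\big)\Big).$$

*Proof.* The code has one part for each kind of column.

*Light columns.* Relay $s_2$ sends $(S,C_2)$ when $C_2$ is light, and a blank otherwise. Every slice has probability at least $1/q$, so the entropy of this symbol is at most

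$$p_mn+\gamma_2+(1-p_m)\log\frac1{1-p_m}\le p_m(n+\log e)+\gamma_2.$$

Apply Lemma 1 with the relays exchanged, taking $G=S$, $V=C_1$, and $E$ the indicator that $C_2$ is light. This costs $\gamma_1$ from $s_1$ and $H(E|S)\le\gamma_2$ from $s_2$. The terminal now knows when the column is light, and it knows $F$ at those times.

*Heavy columns.* Rank the distinct columns of each slice by decreasing probability, breaking ties in a fixed way. Let $J$ be the rank of $C_2$, and let $d\le m$ be the number of heavy columns of $S$. Since $P(C_2|S)\le1/J$,

$$\Pr\{J\ne1\}\le\mathbb E\log J\le\gamma_2.\tag{4}$$

Let $b_0$ be a most likely value of $F$. Relay $s_1$ forms a list $\Lambda=(\Lambda_1,\dots,\Lambda_m)$. For $j\le d$, $\Lambda_j$ is the entry in position $X_1$ of the column of rank $j$. For $j>d$, $\Lambda_j=b_0$. Let $G=\mathbf 1\{d\ge2\}$. Let $E=1$ if $G=1$ and some entry of $\Lambda$ differs from $b_0$, and let $E=0$ otherwise. Relay $s_1$ sends $(\Lambda,E)$.

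To bound the cost, put $\iota(b)=-\log\Pr\{F=b\}$. Each heavy column has conditional probability at least $1/m$, so

$$\mathbb E\sum_{j\le d}\iota(\Lambda_j)\le m\,\mathbb E\,\iota(F)=mH(F).\tag{5}$$

We also have $\iota(b_0)\le H(F)$. Hence $H(\Lambda)\le\sum_{j\le m}\mathbb E\,\iota(\Lambda_j)\le2mH(F)$.

Every $b\ne b_0$ has $\iota(b)\ge1$. By (5), the list therefore differs from $(b_0,\dots,b_0)$ with probability at most $mH(F)$. Thus $H(E|\Lambda)\le mH(F)$, and

$$H(E|G)\le H(\Lambda,E)\le3mH(F).$$

Now let $V=J$ when $C_2$ is heavy, and $V=1$ otherwise. If $G=0$ then $V=1$. The probability $\rho=\Pr\{V\ne1\mid G=1\}$ is at least $1/m$, because the column of rank 2 is heavy when $G=1$. So

$$H(V|G=1)\le h(\rho)+\rho\log m\le\rho\log(em^2).$$

By (4), $H(V|G)\le\gamma_2\log(em^2)$.

Since $E=1$ implies $G=1$, Lemma 1 applies and delivers $V$ whenever $E=1$. At a time when the column is heavy, the terminal outputs $\Lambda_V$ if $E=1$, and $\Lambda_1$ if $E=0$. The latter is correct because either there is only one heavy column or the list is constant. Adding the costs proves the lemma. ∎

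*Proof of Theorem 1(a).* Time share equally among $m=2,4,\dots,2^\ell$. A column of conditional probability $P$ is light for at most $\log(1/P)$ of these values. Thus $\sum_{j=1}^{\ell}p_{2^j}\le\gamma_2$, and for every integer $\ell\ge1$, Lemma 2 gives

$$\Big(\frac{12\cdot2^\ell}{\ell}H(F)+\gamma_1,\quad\Big(\frac n\ell+\ell+6\Big)\gamma_2\Big)\in\mathcal R_{12}.\tag{6}$$

The same statement holds with the relays exchanged.

Let $(R_1,R_2)\in\mathcal O_{12}$. By symmetry, assume $R_1\ge R_2$. Then $H(F)\le L\le2R_1$. Choose $\ell=\lfloor\log n\rfloor-5$, so that $24\cdot2^\ell\le n$. The first coordinate of (6) is then at most $(n/\ell+1)R_1$, and the second is at most $(n/\ell+\ell+6)R_2$. For large $n$,

$$\frac n\ell+\ell+6\le\frac n{\ell-1}\le\frac n{\log n-7}.$$

This proves the inclusion.

For the sum rate, assume by symmetry that $\gamma_2\le\gamma_1$. Then $\gamma_2\le L/2$, and (6) gives

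$$R^*\le\Big(\frac{12\cdot2^\ell}{\ell}+\frac n{2\ell}+\frac\ell2+4\Big)L.$$

Now take $\ell=\lfloor\log n-\log\log n\rfloor$. ∎

### B. Example demand function: a conjunction

*Proof of Theorem 1(b).* Choose $D\subset\mathcal A$ with $|D|=\lceil q/n\rceil$. Put $p=|D|/q$, so that $1/n\le p\le2/n$. Define

$$f(x_1,x_2,x_3)=\mathbf 1\{x_1\ne0,\ x_2\in D,\ x_3=0\}.$$

We first prove a weighted inequality. Let $T=\mathbf 1\{X_1\ne0,X_3=0\}$, so that $H(T)\ge(1-1/q)n/q$. Let $\mathcal I$ be the set of times at which $X_2\in D$. It contains each time with probability $p$, and $(T^k,Z_1)$ is independent of $X_2^k$. The chain rule, used as in Han's inequality [14], gives

$$\begin{aligned}H(Z_2)&\ge H(F^k|Z_1,X_2^k)=\sum_I\Pr\{\mathcal I=I\}\,H\big((T^{(i)})_{i\in I}\,\big|\,Z_1\big)\\&\ge\sum_I\Pr\{\mathcal I=I\}\sum_{i\in I}H\big(T^{(i)}\,\big|\,T^{(1)},\dots,T^{(i-1)},Z_1\big)\\&=pH(T^k|Z_1)\ge p\big(kH(T)-H(Z_1)\big).\end{aligned}$$

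Every achievable pair therefore satisfies

$$pR_1+R_2\ge p\,(1-1/q)\,n/q.\tag{7}$$

Next, consider two codes. In the first, $s_1$ sends $\mathbf 1\{X_1=0,X_3=0\}$ and $s_2$ sends $\mathbf 1\{X_2\in D,X_3=0\}$. These determine $F$, and their total rate is

$$r_1=h(q^{-2})+h(p/q)=O(1/q).$$

The second is the forwarding code, in which $s_2$ has rate

$$r_2=\gamma_2=h(p)/q\le(p/q)\log(en).$$

Any cut-type bound $\mathcal P$ must admit both codes. So $a_1\le r_1$, $a_{12}\le r_1$ and $a_2\le r_2$, which means that $(r_1,r_2)\in\mathcal P$. If $\kappa(r_1,r_2)$ is achievable, then (7) gives

$$\kappa\ge\frac{p(1-1/q)n/q}{pr_1+r_2}\ge\frac n{\log n+O(1)}.\qquad∎$$

### C. Example demand function: a congruence test

*Proof of Theorem 1(c).* Let $M=\lceil n\rceil$ and

$$f(x_1,x_2,x_3)=\mathbf 1\{x_3=0,\ x_1\equiv x_2\ (\mathrm{mod}\ M)\}.$$

Then $\gamma_u\le(\log M)/q$ and $H(F)\le h(2/(Mq))=O(1/q)$. Hence

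$$L\le\gamma_1+\gamma_2+H(F)\le(2\log n+O(1))/q.$$

Following the idea of [7], we change the joint distribution of the messages. Run a zero-error code on the input $(X_1^k,X_1^k,X_3^k)$. The marginal distributions of $Z_1$ and $Z_2$ are unchanged. The terminal now recovers $\mathbf 1\{X_3=0\}$ at every time, so $R^*\ge h(1/q)\ge n/q$. ∎

**Remark 1.** The gap also occurs when the rates are large. Let $f$ output $x_3$ if $x_1\equiv x_2\pmod M$, and a blank otherwise. The same argument gives $R^*\ge n$, while $L\le2\log n+O(1)$.

## IV. A stronger outer bound

The bound $L$ allows the terminal to confuse two values of $X_3$ whenever they can produce the same function value. A code has less freedom. The inputs on which it confuses two values of $X_3$ form a rectangle, and the pattern of values on this rectangle must occur in both slices.

**Definition 3.** A rectangle $D_1\times D_2\subseteq\mathcal A^2$ *embeds from $w$ to $w'$* if there are maps $\pi_u:D_u\to\mathcal A$, not necessarily injective, such that

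$$f(x_1,x_2,w)=f(\pi_1(x_1),\pi_2(x_2),w')\quad\text{for all }(x_1,x_2)\in D_1\times D_2.$$

For a conditional p.m.f. $Q(w|b)$ on $\mathcal A$ given $b\in\mathcal B$, let

$$\theta_Q(w,w')=\max\ \frac1{q^2}\sum_{(x_1,x_2)\in D_1\times D_2}Q\big(w'\,\big|\,f(x_1,x_2,w)\big).$$

The maximum is over rectangles that embed from $w$ to $w'$, including the empty one.

**Theorem 2.** For every demand function, and every $Q$ with $Q(X_3|F)>0$ almost surely,

$$R^*\ge\gamma_1+\gamma_2+n+\mathbb E\log Q(X_3|F)-\mathbb E\log\sum_{w'}\theta_Q(X_3,w').\tag{8}$$

In particular, when $Q$ is the conditional p.m.f. of $X_3$ given $F$,

$$R^*\ge L+\Delta,\qquad\text{where}\quad\Delta=-\mathbb E\log\sum_{w'}\theta_Q(X_3,w')\ge0.$$

*Proof.* Let $Z=(Z_1,Z_2)$. Given $X_3^k$, the labels $Z_1,Z_2$ are independent, and $Z_u$ determines $C_u^k$. Thus

$$H(Z_1)+H(Z_2)\ge H(Z)\ge k(\gamma_1+\gamma_2+n)-H(X_3^k|Z).\tag{9}$$

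Let $N(z)$ be the set of values of $X_3^k$ that can produce $z$. Given $Z=z$, compare the distribution of $X_3^k$ with the p.m.f. on $N(z)$ proportional to $Q^k(\cdot|\psi(z))$. Nonnegativity of relative entropy gives

$$H(X_3^k|Z)\le\mathbb E\log\sum_{\boldsymbol w'\in N(Z)}Q^k(\boldsymbol w'|F^k)-k\,\mathbb E\log Q(X_3|F).\tag{10}$$

Fix $\boldsymbol w,\boldsymbol w'\in\mathcal A^k$. Let $\mathcal D_u$ be the set of $\boldsymbol x_u$ for which some *partner* $\boldsymbol x_u'$ exists such that $(\boldsymbol x_u,\boldsymbol w)$ and $(\boldsymbol x_u',\boldsymbol w')$ receive the same label $Z_u$. Given $X_3^k=\boldsymbol w$, we have $\boldsymbol w'\in N(Z)$ exactly when $(X_1^k,X_2^k)\in\mathcal D_1\times\mathcal D_2$.

Let $D_u^{(i)}$ be the projection of $\mathcal D_u$ on component $i$. For each $a\in D_u^{(i)}$, choose a vector in $\mathcal D_u$ whose $i$th component is $a$. Let $\pi_u(a)$ be the $i$th component of a partner of that vector.

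For any $\boldsymbol x_1\in\mathcal D_1$ and $\boldsymbol x_2\in\mathcal D_2$, the inputs $(\boldsymbol x_1,\boldsymbol x_2,\boldsymbol w)$ and $(\boldsymbol x_1',\boldsymbol x_2',\boldsymbol w')$ give the same pair of labels. They therefore have the same function value. Hence $D_1^{(i)}\times D_2^{(i)}$ embeds from $w^{(i)}$ to $w'^{(i)}$. Since $\mathcal D_u\subseteq\prod_iD_u^{(i)}$, we get

$$\mathbb E\Big[\mathbf 1\{\boldsymbol w'\in N(Z)\}\,Q^k(\boldsymbol w'|F^k)\ \Big|\ X_3^k=\boldsymbol w\Big]\le\prod_{i=1}^k\theta_Q\big(w^{(i)},w'^{(i)}\big).$$

Sum over $\boldsymbol w'$ and apply Jensen's inequality conditionally on $X_3^k$. The first term in (10) is then at most $k\,\mathbb E\log\sum_{w'}\theta_Q(X_3,w')$. Together with (9), this proves (8).

For the stated choice of $Q$, we have $n+\mathbb E\log Q(X_3|F)=I(X_3;F)$. Replacing every rectangle by $\mathcal A^2$ shows that $\sum_{w'}\theta_Q(w,w')\le1$, so $\Delta\ge0$. ∎

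**Illustration 2.** For the running example, Appendix B gives

$$\Delta=\tfrac13\log\tfrac32+\tfrac23\log\tfrac{36}{31}.$$

The lower bound on $R^*/n$ rises from $1.7725$ to $1.986$.

### A. Almost all demand functions

Let $\mathcal R_{\rm id}$ be the set of nonnegative tuples satisfying

$$R_{31}+R_{32}\ge n,\quad R_1\ge n,\quad R_2\ge n,\quad R_1+R_{32}\ge2n,\quad R_2+R_{31}\ge2n,\tag{11}$$

and $R_1+R_2\ge3n$. These conditions imply

$$\min\{R_{31},R_1-n\}+\min\{R_{32},R_2-n\}\ge n.$$

So $X_3$ can be split between the two paths, and all three messages can be routed to the terminal. Hence $\mathcal R_{\rm id}\subseteq\mathcal R$ for every $f$.

**Theorem 3.** Let $f:\mathcal A^3\to\mathcal B$ be chosen uniformly at random, where $|\mathcal B|\ge2$ may depend on $q$. Put $\lambda=\lceil n/\log|\mathcal B|\rceil$. With probability tending to 1 as $q\to\infty$, every achievable tuple satisfies (11) and

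$$R_1+R_2\ge3n-1-\log\lambda.$$

If $|\mathcal B|\le q$, then also $L\le2n+o(1)$ with probability tending to 1.

For $|\mathcal B|=q$, the theorem determines five constraints of the rate region exactly and the sixth to within one bit. For Boolean functions, the uncertainty is $\log n+O(1)$ bits.

*Proof.* Two of the $q^2$ rows, or two of the $q^2$ columns, coincide with probability at most $q^42^{-q}$. Otherwise $H(S)=\gamma_u=n$ and $H(C_u)=2n$, and (11) follows from (1) and (2).

We claim that, with probability tending to 1, no rectangle of area greater than $(2\lambda-1)q$ embeds from any $w$ to any $w'\ne w$. The side lengths $d_1\le d_2$ of such a rectangle satisfy $d_1\ge2\lambda$ and $d_2>\sqrt q$.

For given side lengths and orientation, there are at most $q^{2+2d_1+2d_2}/d_2!$ choices of $w,w'$, the rectangle and the two maps. The entries of slice $w$ are independent of each other and of slice $w'$. Each choice is therefore an embedding with probability $|\mathcal B|^{-d_1d_2}\le q^{-d_1d_2/\lambda}$. Moreover,

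$$2d_1+2d_2-\frac{d_1d_2}\lambda=4\lambda-\frac{(d_1-2\lambda)(d_2-2\lambda)}\lambda\le4\lambda.$$

The claim thus fails with probability at most $2q^{4+4\lambda}/\lceil\sqrt q\,\rceil!$. This tends to zero because $\lambda\le n+1$.

Now take $Q\equiv1/q$. We have $\theta_Q(w,w)=1/q$, and $\theta_Q(w,w')\le(2\lambda-1)/q^2$ for $w'\ne w$. Hence $\sum_{w'}\theta_Q(w,w')\le2\lambda/q$, and (8) gives $R^*\ge3n-\log(2\lambda)$.

Finally, suppose that $|\mathcal B|\le q$. Let $\nu(b,w)$ count the entries of slice $w$ that equal $b$. It is binomial with mean $q^2/|\mathcal B|\ge q$. By the Chernoff bound and a union bound, with probability at least $1-q^2\exp(-q^{1/3}/3)$,

$$\nu^*:=\sum_b\max_w\nu(b,w)\le(1+q^{-1/3})q^2.$$

Jensen's inequality then gives

$$L\le H(F)+\mathbb E\log\max_w\nu(F,w)\le\log\nu^*\le2n+o(1).\qquad∎$$

**Remark 2.** For the two edges entering the terminal, the fixed-length bound of [5] counts at most $\nu^*$ label pairs. The bounds of [7] are clique entropies of a graph whose clique number is this count, so they are at most $\log\nu^*$ [7, Lemma 5]. For almost all functions with $|\mathcal B|=q$, Theorem 3 therefore improves all of these sum-rate bounds by at least $n-1-o(1)$ bits.

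## V. When the known bounds are tight

### A. The outer bound

The next result identifies the property of the $GF(2)$-sum that makes (1) exact.

**Theorem 4.** We have $\mathcal R=\mathcal O$ if and only if every slice can be obtained from every other slice by permuting only its rows, and also by permuting only its columns.

*Proof.* The condition says that each of $C_1$ and $C_2$ is independent of $X_3$.

Suppose that $\mathcal R=\mathcal O$. Then $(H(S),0,\gamma_1,L)$ is achievable, and (2) gives $H(C_1)\le H(C_1|X_3)$. So $C_1$ is independent of $X_3$. The same holds for $C_2$ by symmetry.

Conversely, suppose that the condition holds. All slices have the same rows, so two values of $x_2$ give equal columns in one slice exactly when they do in every slice. Relay $s_2$ can therefore send the class of $X_2$ at rate $\gamma_2$ without hearing from $s_3$. Relay $s_1$ receives $S$ and sends $C_1$ at rate $H(C_1)=\gamma_1$. The terminal evaluates $C_1$ at any member of the class.

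This achieves $(H(S),0,\gamma_1,\gamma_2)$, and by symmetry $(0,H(S),\gamma_1,\gamma_2)$ is also achievable. Time sharing, and increasing rates where necessary, gives all of $\mathcal O$. ∎

### B. The forwarding code

By Theorem 3, forwarding is nearly optimal for most functions. It is exactly optimal only when (3) already proves it to be.

**Theorem 5.** For every demand function, $R^*=U$ if and only if no two distinct slices contain a common value. Equivalently, $R^*=U$ if and only if $H(S|F)=0$.

The improved code needs a random seed known to both relays. They can extract one from slices observed at other times. If the terminal recovers the seed, its entropy is saved when those slices are forwarded. The following lemma, proved in Appendix C, makes this precise.

**Lemma 3.** Suppose that $H(S)>0$. Let $K$ be uniform on a finite set $\mathcal K$ and independent of the messages. Let $Y_1,Y_2$ be the outputs of two independent finite channels whose inputs are $(K,S,C_1)$ and $(K,S,C_2)$, respectively. If $(Y_1,Y_2)$ determines $(K,F)$ and

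$$I(Y_1;K,S,C_1)+I(Y_2;K,S,C_2)<\log|\mathcal K|+U,$$

then $R^*<U$.

*Proof of Theorem 5.* If $H(S|F)=0$, the result follows from (3). Otherwise there are triples $(s,c_1,c_2)$ and $(s',c_1',c_2')$ of positive probability that have $s\ne s'$ and give the same function value. We construct channels for Lemma 3 that sometimes merge these triples.

*Representing columns by points.* Put

$$t_s=t=q^2P(c_2'|s'),\qquad t_{s'}=t'=q^2P(c_2|s),$$

and $t_\sigma=q$ for every other slice $\sigma$. Each number $t_\sigma P(c|\sigma)$ is an integer, and

$$tP(c_2|s)=t'P(c_2'|s')=:t_0>0.$$

For each column $c$ of each slice $\sigma$, choose a set $\Omega(\sigma,c)$ of size $t_\sigma P(c|\sigma)$. Make these sets pairwise disjoint, except that $\Omega(s,c_2)=\Omega(s',c_2')$. Let $\Omega(\sigma)=\bigcup_c\Omega(\sigma,c)$, which has size $t_\sigma$. Place all the sets inside $[N]=\{1,\dots,N\}$, where $N$ is divisible by every $t_\sigma$ and by $t+t'-t_0$.

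The second channel draws a point $\omega$ uniformly from $\Omega(S,C_2)$.

*Merging two rows.* The first channel forms a label $T$. It equals $(S,C_1)$, except that $(s,c_1)$ and $(s',c_1')$ are sometimes replaced by a common symbol $*$. Choose the replacement probabilities so that, for a small $\delta>0$,

$$\Pr\{T=*,S=s\}=\delta t,\qquad\Pr\{T=*,S=s'\}=\delta t'.$$

For an ordinary label $\tau=(\sigma,c)$, let $D_\tau=\Omega(\sigma)$. Let $D_*=\Omega(s)\cup\Omega(s')$, which has size $t+t'-t_0$. Then $\omega\in D_T$ always.

The pair $(T,\omega)$ determines $(S,C_1,C_2)$ unless $T=*$ and $\omega\in\Omega(s,c_2)$. In that case the two possible triples have the same function value. So $(T,\omega)$ always determines $F$.

*Using the seed.* Let $K$ be a uniformly random permutation of $[N]$. For each label $\tau$, partition $[N]$ into $N/|D_\tau|$ sets of equal size, one of which is $D_\tau$. Choose a cyclic permutation group $\Gamma_\tau$ of order $N/|D_\tau|$ that permutes these sets cyclically. The channel outputs are

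$$Y_1=(T,\ K\Gamma_T),\qquad Y_2=K(\omega),$$

where $K\Gamma_T$ denotes the left coset.

As $K'$ ranges over this coset, the sets $K'(D_T)$ partition $[N]$. Only $K(D_T)$ contains $Y_2$. The terminal therefore recovers $K$, then $\omega$, and then $F$.

*Rates.* Given $T$, the coset is uniform over $N!/|\Gamma_T|$ values. The output $Y_2$ is uniform on $[N]$. Hence

$$I(Y_1;K,S,C_1)=H(S)+\gamma_1-H(S,C_1|T)+\log N!-\mathbb E\log\frac N{|D_T|},$$
$$I(Y_2;K,S,C_2)=\log N-\mathbb E\log t_S+\gamma_2.$$

Their sum minus $(\log N!+U)$ equals $\mathbb E\log(|D_T|/t_S)-H(S,C_1|T)$. Only the event $T=*$ contributes to either term, and

$$\mathbb E\log\frac{|D_T|}{t_S}=\delta t\log\frac{t+t'-t_0}t+\delta t'\log\frac{t+t'-t_0}{t'},$$
$$H(S,C_1|T)=\delta t\log\frac{t+t'}t+\delta t'\log\frac{t+t'}{t'}.$$

The difference is $\delta(t+t')\log\big(1-t_0/(t+t')\big)<0$. Lemma 3 now gives $R^*<U$. ∎

**Illustration 3.** In the running example, all three slices contain the value 0. Together with Illustration 2, this gives $L+\Delta\le R^*<U$.

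## VI. Conclusions and future work

For independent uniform messages, we have found the worst-case factor by which the outer bound of [1] can be improved on the two edges entering the terminal. Reducing the leading term requires more than bounds on the two rates and their sum. Weighted inequalities such as (7) are one possibility. For almost all functions, Theorem 2 shows that routing is close to optimal.

Several questions remain. The method of [7] handles the example in Theorem 1(c), and we have not determined its worst-case factor for the sum rate alone. For almost all functions with $|\mathcal B|=q$, Theorems 3 and 5 show that the best code saves more than zero and at most one bit over routing. We do not know whether this saving tends to zero. It would also be useful to have a matching approximation when the two edges leaving $s_3$ are constrained.

## Appendix A: Proof of Lemma 1

For each value $g$ of $G$, let $I_g$ be the increasing list of times at which $G=g$. Both relays know these lists. Each relay sends their lengths, using $O(\log k)$ bits.

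For each $g$, relay $s_1$ sends $(E^{(i)})_{i\in I_g}$ and relay $s_2$ sends $(V^{(i)})_{i\in I_g}$. They use Shannon codes for the corresponding conditional product distributions. The total expected lengths are $kH(E|G)+O(\log k)$ and $kH(V|G)+O(\log k)$.

Consider a time $i$ with $E^{(i)}=1$. The terminal knows $g=G^{(i)}$. It also knows the number $j$ such that $i$ is the $j$th time at which $(E,G)=(1,g)$. It locates the $j$th 1 in the sequence from $s_1$ for $I_g$. The entry in the same position of the sequence from $s_2$ is $V^{(i)}$. ∎

## Appendix B: Calculation for Illustration 2

For $b=0,1,2$, the vectors $12\,Q(\cdot|b)$ are $(3,8,1)$, $(3,1,8)$ and $(12,0,0)$. We claim that

$$108\,\big(\theta_Q(w,w')\big)_{w,w'}=\begin{pmatrix}54&9&9\\18&65&10\\18&10&65\end{pmatrix}.$$

The diagonal entries use the full rectangle.

A rectangle that embeds from slice 0 to another slice must avoid the value 2. It then contains at most one 0 and one 1. This gives the entries 9.

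Neither slice 0 nor slice 2 has a $2\times2$ submatrix with three 0's and one 1. So a rectangle that embeds from slice 1 to another slice either consists of at most six 0's, or lies in the row or column containing the 1. The best choices give 18 and 10. Slice 2 is symmetric.

The row sums of $\theta_Q$ are therefore $2/3$, $31/36$ and $31/36$, which gives the stated value of $\Delta$.

## Appendix C: Proof of Lemma 3

Group the message triples into frames of length $d+1$. Let $S^d$ be the first $d$ slices of a frame. Since $H(S)>0$, the largest probability of a value of $S^d$ tends to zero as $d\to\infty$.

Assign the values of $S^d$ one at a time to an element of $\mathcal K$ that currently has the least total probability. This defines a function $K_d$ of $S^d$ whose distribution tends to the uniform one. Both relays know $K_d$, and it is independent of the last triple of the frame.

Apply the two channels to $K_d$ and this last triple, and call the resulting mutual informations $I_1,I_2$. By continuity, we can fix $d$ so large that

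$$I_1+I_2<H(K_d)+U.\tag{12}$$

Now code over many frames. We use the covering lemma [15, Ch. 3] in the following form. At any rate greater than $I_u$, there are codebooks that, with probability tending to 1, contain a word jointly typical with the channel input sequence. In a jointly typical pair of sequences, every pair of letters has positive probability.

Relay $s_u$ sends the index of such a word. If none exists, it sends a flag and an uncompressed output sequence whose letters all have positive conditional probability. This exception adds a vanishing amount to the expected rate.

In every frame, the terminal thus obtains a pair $(y_1,y_2)$ that the two channels can produce from the actual inputs. By hypothesis, it recovers $K_d$ and the last function value without error.

Next, $s_1$ describes $S^d$ given $K_d$, at a cost of $dH(S)-H(K_d)$ bits per frame. The relays describe the first $d$ rows and columns given $S^d$, at a cost of $d(\gamma_1+\gamma_2)$. The terminal then knows all $d+1$ function values. By (12),

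$$R^*\le\frac{I_1+I_2-H(K_d)+dU}{d+1}<U.\qquad∎$$
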